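# Optimal constant factors and the need for randomization in nonsmooth block coordinate optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonsmooth $\mu$-strongly convex function of $l$ blocks of variables. A method obtains one block of a subgradient per query, and the $i$th block has norm at most $C_i$. We determine the smallest mean squared error that any such method can guarantee after $T$ queries. (i) For high-dimensional blocks, we find this error up to an absolute factor, for all $T$ and $C_i$, separately for randomized and deterministic methods. (ii) We find the exact constant factors: the two errors are asymptotic to $(\sum_iC_i)^2/(\mu^2T)$ and $l\sum_iC_i^2/(\mu^2T)$, respectively. (iii) For blocks of any prescribed dimensions, we find the deterministic complexity up to logarithmic factors. Thus a deterministic method can do essentially no better than to discard the negligible blocks and compute all the others at every iterate. For high-dimensional blocks, randomization can reduce the number of queries to its square root, and never further. For ordinary coordinates in $\mathbb R^n$, there is a class on which $O(n)$ partial derivatives suffice with randomization and $\Omega(n^{3/2}/\log n)$ are needed without it.

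## I. Introduction

This note concerns the problem
$$\underset{\beta\in\mathscr B}{\text{minimize}}\quad F(\beta),\qquad \mathscr B\triangleq\prod_{i=1}^l\mathscr B_i\subset\mathbb R^n, \tag{P}$$
where each $\mathscr B_i\subset\mathbb R^{n_i}$ is a nonempty closed convex set. The function $F$ is $\mu$-strongly convex and need not be differentiable, and the $i$th block of its subgradients has norm at most $C_i$. When $n$ is very large, one prefers to compute a single block of a subgradient at a time.

Following Nesterov's analysis of randomized coordinate descent for smooth problems [2], Dang and Lan [3] developed randomized block mirror descent for nonsmooth and stochastic ones. Nonuniform sampling was studied further in [4], and composite objectives in [5]. Majlesinasab, Yousefian and Pourhabib [1] asked how small the constant factor in the $O(1/T)$ mean squared error can be made. Extending the self-tuned stepsizes of [6], they minimized an upper bound on the error of one randomized scheme over its stepsize sequence. In the Euclidean setting their best constant is $l\sum_iC_i^2/\mu^2$. Two questions remain: (i) what is the smallest constant over all block methods, and (ii) is randomization needed to attain it?

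Existing lower bounds do not answer these questions. The classical theory [7] charges for whole subgradients. The block lower bound of [8] concerns smooth objectives and a restricted class of methods, and the bounds of [9] rely on oracle noise. Recent bounds for binary oracles [10] and value oracles [11], [12] measure the dependence on the dimension, rather than on unequal constants $C_i$. Sun and Ye [13] separate cyclic from randomized coordinate descent on quadratics, but they compare two particular algorithms. Closest in spirit is the work of Woodworth and Srebro [14], who separate deterministic from randomized methods for finite sums. We know of no such separation for nonsmooth block oracles. Our contributions are as follows.

*(1) Minimax error for every budget:* We give explicit formulas for the optimal error of randomized and of deterministic methods, valid up to absolute factors (Theorem 1(a)). Blocks may have unequal costs. The lower bounds hold for noise-free oracles and for methods with arbitrary memory, adaptivity and access to exact function values. The two complexities can differ quadratically, and with equal costs no larger gap is possible.

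*(2) Exact constant factors:* With equal costs, the optimal constant is $(\sum_iC_i)^2/\mu^2$ for randomized methods and $l\sum_iC_i^2/\mu^2$ for deterministic ones (Theorem 1(b)). So the gain from visiting important blocks more often is available only if the visits are random.

*(3) Blocks of arbitrary dimension:* For all $n_1,\dots,n_l$, the deterministic complexity is, up to logarithms, the number of non-negligible blocks times an effective dimension (Theorem 2). A polynomial separation therefore persists for scalar coordinates.

The upper bounds in (1) and (2) combine known ideas from [1], [4], [6]. The main new results are the lower bounds.

Section II contains the model and the results, Section III gives examples, and Section IV concludes. Auxiliary proofs are in the Appendix.

**Notation.** Norms are Euclidean and logarithms are natural. The $i$th block of a vector $\beta$ is $\beta^i$, and that of a mapping $g$ is $g_i$. We order the blocks so that $C_1\ge\dots\ge C_l>0$, and put $C^2\triangleq\sum_iC_i^2$ and $[l]\triangleq\{1,\dots,l\}$. The projection onto $\mathscr B$ is $\Pi$.

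## II. Complexity of block coordinate subgradient methods

An *instance* is a pair $(F,g)$ satisfying the following condition.

**Assumption 1.** The mapping $g:\mathscr B\to\mathbb R^n$ is Borel, and for all $\beta,\beta'\in\mathscr B$ and $i\in[l]$,
$$F(\beta')\ge F(\beta)+\langle g(\beta),\beta'-\beta\rangle+\tfrac\mu2\|\beta'-\beta\|^2,\qquad \|g_i(\beta)\|\le C_i .$$

A *query* $(\beta,i)\in\mathscr B\times[l]$ returns $F(\beta)$ and $g_i(\beta)$, and costs $c_i>0$. A *method* knows $\mathscr B$, $\mu$ and all $C_i,c_i$. It makes queries adaptively and outputs $\hat\beta\in\mathscr B$. It has *budget* $T$ if its expected total cost is at most $T$ on every instance. With $\beta^*$ the solution of (P), define
$$\mathcal E_{\rm ran}(T)\triangleq\sup_{\mathscr B}\ \inf_{\text{methods}}\ \sup_{(F,g)}\ \mu^2\,\mathsf E\|\hat\beta-\beta^*\|^2 .$$
The infimum is over randomized methods with budget $T$, and the first supremum includes all block dimensions. Restricting the infimum to deterministic methods defines $\mathcal E_{\rm det}(T)$. We will compare these errors with
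$$R(T)\triangleq\min_{S\subset[l]}\Big\{\frac1T\Big(\sum_{i\in S}C_i\sqrt{c_i}\Big)^2+\sum_{i\notin S}C_i^2\Big\},\qquad D(T)\triangleq\sum_{i=1}^l\min\Big\{C_i^2,\ \frac{c_iC^2}{T}\Big\}.$$

Replacing $F(\beta)$ by $\mu F(\beta/\mu)$, we take $\mu=1$ in all proofs. Assumption 1 then gives
$$F(\beta)-F(\beta^*)\ge\tfrac12\|\beta-\beta^*\|^2,\qquad \langle g(\beta),\beta-\beta^*\rangle\ge\|\beta-\beta^*\|^2,\qquad \operatorname{diam}\mathscr B_i\le2C_i. \tag{1}$$
The last bound follows from strong monotonicity of $g$ at two points that differ only in block $i$.

### A. Self-tuned block schemes

**Proposition 1.** For every $S\subset[l]$ and $T>0$, with $\tau^2\triangleq\sum_{i\notin S}C_i^2$,
$$\mathcal E_{\rm ran}(T)\le\frac1T\Big(\sum_{i\in S}C_i\sqrt{c_i}\Big)^2+2\tau^2,\qquad \mathcal E_{\rm det}(T)\le\frac1T\Big(\sum_{i\in S}c_i\Big)\Big(\sum_{i\in S}C_i^2\Big)+2\tau^2 .$$

*Proof.* By (1), every $\beta_0\in\mathscr B$ satisfies $\|\beta_0-\beta^*\|\le C$. This settles the case $S=\emptyset$. Otherwise, let $g_S$ be $g$ with its blocks outside $S$ set to zero. Use the self-tuned rule of [1], [6]:
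$$\beta_{t+1}=\Pi(\beta_t-\eta_t\hat g_t),\qquad \eta_0=\tfrac12,\qquad \eta_{t+1}=\eta_t(1-\eta_t).$$
Here, given the past, $\hat g_t$ has mean $g_S(\beta_t)$ and second moment at most $V$, where $V\ge\sum_{i\in S}C_i^2$.

By (1), $\langle g_S(\beta),\beta-\beta^*\rangle\ge\|\beta-\beta^*\|^2-2\tau^2$. Hence $u_t\triangleq\mathsf E\|\beta_t-\beta^*\|^2-2\tau^2$ satisfies
$$u_{t+1}\le(1-2\eta_t)u_t+\eta_t^2V .$$
This gives $u_1\le V\eta_1$ and, by induction, $u_t\le V\eta_t$ for $t\ge1$. Since $1/\eta_{t+1}\ge1/\eta_t+1$ and $u_0\le V$, we have $u_t\le V/(t+1)$ for all $t\ge0$. If an iteration has expected cost $\bar c$, then $t=\lfloor T/\bar c\rfloor$ iterations give $u_t\le V\bar c/T$.

For the first bound, draw $i\in S$ with probability $p_i\propto C_i/\sqrt{c_i}$. Let $\hat g_t$ equal $g_i(\beta_t)/p_i$ in block $i$ and zero elsewhere. Then $V=\sum_SC_i^2/p_i$ and $\bar c=\sum_Sp_ic_i$, so $V\bar c=(\sum_SC_i\sqrt{c_i})^2$. For the second bound, query every block of $S$ at $\beta_t$ and take $\hat g_t=g_S(\beta_t)$. ∎

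### B. Lower bound for randomized methods

We hide a fixed function by random rotations, a device used for instance in [14]. Fix vectors $a_{i1},\dots,a_{im}\in\mathbb R^{m+1}$ for each $i$. Let $U_i:\mathbb R^{m+1}\to\mathbb R^{n_i}$ be independent, uniformly distributed linear isometries, and put
$$F(\beta)=\sum_{i=1}^l\max_{j}\langle U_ia_{ij},\beta^i\rangle+\tfrac12\|\beta\|^2,\qquad g_i(\beta)=U_ia_{ij}+\beta^i, \tag{2}$$
where $j$ is the first maximizing index in block $i$. The next lemma is proved in the Appendix.

**Lemma 1.** Suppose a randomized method makes at most $t$ queries to (2), and $n_i>2t$. Let $A_i$ be the span of the vectors $a_{ij}$ that occurred in its answers for block $i$. For $0<\theta\le1/2$,
$$\mathrm{Prob}\Big(\operatorname{dist}(U_i^\top\hat\beta^i,A_i)>2\theta\|\hat\beta^i\|\Big)\le\frac{(t+1)(m+1)}{\theta^2(n_i-2t)} .$$

**Proposition 2.** We have $\mathcal E_{\rm ran}(T)\ge R(T)/32$ for all $T>0$, and
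$$\liminf_{T\to\infty}T\mathcal E_{\rm ran}(T)\ge\Big(\sum_iC_i\sqrt{c_i}\Big)^2.$$

*Proof.* Fix $\delta\in(0,1/3)$ and $m\ge\delta^{-2}$. Let $\mathscr B_i$ be the ball of radius $2\delta C_i$ about the origin. With $\mathbf e_0,\dots,\mathbf e_m$ the standard basis, use (2) with
$$a_{ij}=\delta C_i\mathbf e_0+(1-3\delta)C_i\mathbf e_j .$$
Then $\|g_i\|\le C_i$, so Assumption 1 holds. Let $\bar a_i$ be the mean of $a_{i1},\dots,a_{im}$. The point $-U_i\bar a_i$ lies in $\mathscr B_i$. All $m$ terms of the maximum are active there, and the corresponding subgradients average to zero. Hence $\beta^{*i}=-U_i\bar a_i$.

By symmetry, the squared distance from $\delta C_i\mathbf e_0$ to the span of $N$ of the vectors $a_{ij}$ is
$$\psi_i(N)\triangleq C_i^2\min_{y\in\mathbb R}\big\{\delta^2(1-Ny)^2+(1-3\delta)^2Ny^2\big\}=\frac{C_i^2}{\delta^{-2}+(1-3\delta)^{-2}N}.$$
Also $\|\bar a_i-\delta C_i\mathbf e_0\|\le C_i/\sqrt m$.

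Take any method with budget $T$ and stop it after at most $t$ queries. This affects its output with probability at most $T/(t\min_ic_i)$, and all errors are bounded on $\mathscr B$. Let $N_i$ count its queries to block $i$. Outside the exceptional event of Lemma 1,
$$\|\hat\beta^i-\beta^{*i}\|\ge\|U_i^\top\hat\beta^i+\bar a_i\|\ge\sqrt{\psi_i(N_i)}-C_i/\sqrt m-2\theta C_i .$$
Let all $n_i\to\infty$, and then let $t,m\to\infty$ and $\theta\to0$. The error terms vanish uniformly over methods. Since $\psi_i$ is convex, Jensen's inequality with $x_i=\mathsf EN_i$ yields
$$\mathcal E_{\rm ran}(T)\ge\min\Big\{\sum_i\psi_i(x_i):\ x\ge0,\ \sum_ic_ix_i\le T\Big\}. \tag{3}$$

For $\delta=1/4$ we have $\psi_i(x_i)=C_i^2/(16(1+x_i))$. With $S=\{i:x_i\ge1\}$, the Cauchy–Schwarz inequality gives
$$32\sum_i\psi_i(x_i)\ge\sum_{i\in S}\frac{C_i^2}{x_i}+\sum_{i\notin S}C_i^2\ge R(T).$$
For general $\delta$, the same inequality bounds (3) from below by
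$$\frac{(\sum_iC_i\sqrt{c_i})^2}{\delta^{-2}\sum_ic_i+(1-3\delta)^{-2}T}.$$
Multiply by $T$, let $T\to\infty$, and then let $\delta\to0$. ∎

### C. Lower bound for deterministic methods

We use a resisting oracle [7] that builds $F$ as a maximum of quadratic pieces. As in [14], information is placed where the method has not looked. All pieces that were inspected only in part receive a common hidden direction in their uninspected blocks. One short move of the minimizer in that direction accounts for all of them, however many there are. Only thoroughly inspected pieces have to be paid for individually.

**Lemma 2.** Let $\delta\in(0,1/2)$, $G_i\triangleq(1-2\delta)C_i$ and $G\triangleq(1-2\delta)C$. Let $0<b_i\le G_i$ and $b^2\triangleq\sum_ib_i^2$. Suppose that $\bar c,\sigma>0$ satisfy, for all $A\subset[l]$,
$$\sum_{i\in A}c_i<\bar c\quad\Longrightarrow\quad\sum_{i\notin A}b_i^2\ge\sigma^2. \tag{4}$$
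For an integer $N\ge1$, put $a\triangleq N/G^2+b^2/\sigma^4$ and $J\triangleq\lfloor T/(N\bar c)\rfloor+1$. If $0<e_0\le\delta^2b^2$ and $ae_0<1$, then
$$\mathcal E_{\rm det}(T)\ge\Big(\frac1{e_0}+\frac{Ja}{1-ae_0}\Big)^{-1}.$$

*Proof.* Let $n_i\ge3T/\min_kc_k+3$, and let $\mathscr B_i$ be the ball of radius $\delta C_i$ about the origin. Fix a deterministic method. We may assume that it never spends more than $T$, whatever the answers.

Call a vector in $\mathbb R^{n_i}$ *fresh* if it is orthogonal to all fresh vectors chosen earlier and to the $i$th block of every point produced so far by the method. These points include the current query and, at the end, the output. The dimension is large enough for all choices below.

*Step 1: answering queries.* The oracle works in stages. During a stage it holds a center $x$ and a number $e>0$, initially $x=0$ and $e=e_0$. Put
$$Q(\beta)\triangleq\tfrac12\big(e+\|\beta-x\|^2\big).$$
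A *piece* created in this stage is a function $q_j=Q+\langle h_j,\cdot\rangle$. The blocks of $h_j$ are initially unassigned, and an unassigned block counts as zero.

At a new query point $\beta$, the oracle attaches to $\beta$ the largest existing piece if its value is at least $Q(\beta)$. Otherwise it creates a new piece and attaches that one. A repeated point keeps its piece. Let $q_j$ be the attached piece and $i$ the requested block. If $h_j^i$ is unassigned, it is set to a fresh vector of norm $G_i$. The oracle returns $f(\beta)\triangleq q_j(\beta)$ and the $i$th block of $\nabla q_j(\beta)$.

Assigning fresh vectors changes no value at a past query point, and a new piece equals $Q$ at those points. So the following invariant is preserved:
$$Q(\beta)\le f(\beta)\ \text{ and }\ q_j(\beta)\le f(\beta)\quad\text{for all pieces } j \text{ and past query points }\beta. \tag{5}$$
Equality holds for the piece attached to $\beta$.

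*Step 2: ending a stage.* A piece of the current stage is *heavy* once its assigned blocks have total cost at least $\bar c$. The stage ends when it has $N$ heavy pieces or the method stops. Each block assigned in Step 1 was paid for by its own query. Hence there are at most $T/\bar c$ heavy pieces in all, and at most $J$ stages.

At the end of a stage, fill every unassigned block $i$ of every heavy piece with its own fresh vector of norm $G_i$. Next choose one vector $v$ whose blocks are fresh, with $\|v^i\|=b_i$. In the other pieces of the stage, set each unassigned block $i$ to $v^i$. Define
$$w\triangleq\frac e{G^2}\sum_{j\text{ heavy}}h_j+\frac e{\sigma^2}\,v ,$$
where the sum runs over this stage. The vectors in this formula are mutually orthogonal. Using (4) for the pieces that are not heavy, we get
$$\|w\|^2\le ae^2,\qquad \langle h_j,w\rangle\ge e\quad\text{for every piece } j\text{ of the stage}. \tag{6}$$
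Replace $x$ by $x-w$ and $e$ by $e-\|w\|^2$. The new value is at least $e(1-ae)>0$, so $1/e$ increases by at most $a/(1-ae_0)$.

Because $w\perp x$, the new function $Q$ is the old one plus $\langle w,\cdot\rangle$. At a past query point we have $\langle v,\beta\rangle=0$, so the new value there is
$$Q(\beta)+\frac e{G^2}\sum_{j\text{ heavy}}\big(q_j(\beta)-Q(\beta)\big).$$
Since $eN/G^2<1$, this is a convex combination of numbers that are at most $f(\beta)$. Thus (5) persists.

*Step 3: the instance.* After the last stage, choose $z$ with fresh blocks of norms $\sqrt e\,G_i/G$. Set
$$\beta^*\triangleq x+z,\qquad q_*\triangleq\tfrac12\|\cdot-\beta^*\|^2,\qquad F\triangleq\max\{q_*,\max_jq_j\}.$$
At all query points $q_*=Q$, so (5) gives $F=f$ there. Let $g$ be the gradient of the attached piece at query points, and of the first active quadratic elsewhere. Then $(F,g)$ reproduces every answer.

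Consider a piece $q_j$, and let $x',e',w'$ belong to its stage. The vector $\beta^*-x'$ is the orthogonal sum of $-w'$, the later displacements and $z$. Its squared norm is therefore $e'$. The vector $h_j$ is orthogonal to $x'$ and to all these terms except $w'$. By (6),
$$q_j(\beta^*)=e'-\langle h_j,w'\rangle\le0 .$$
Hence $F(\beta^*)=0$. As $F\ge q_*\ge0$, the point $\beta^*$ minimizes $F$.

Every center, and also $\beta^*$, is a blockwise orthogonal sum of multiples of heavy vectors $h_j$, vectors $v$, and $z$. The total squared norm is at most $e_0$. Each summand has at most the fraction $G_i^2/b^2$ of its squared norm in block $i$. Since $e_0\le\delta^2b^2$, all these points lie in $\mathscr B$. On $\mathscr B$ we therefore have $\|g_i\|\le G_i+2\delta C_i=C_i$. All the quadratics have identity Hessian, so Assumption 1 holds.

Finally, $z\perp\hat\beta-x$ gives $\|\hat\beta-\beta^*\|^2\ge\|z\|^2=e$, and Step 2 gives $1/e\le1/e_0+Ja/(1-ae_0)$. ∎

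**Proposition 3.** We have $\mathcal E_{\rm det}(T)\ge D(T)/128$ for all $T>0$, and
$$\liminf_{T\to\infty}T\mathcal E_{\rm det}(T)\ge C^2\sum_ic_i.$$

*Proof.* For the first claim, apply Lemma 2 with
$$\delta=\tfrac14,\quad b_i^2=\min\Big\{G_i^2,\frac{c_iG^2}{T}\Big\},\quad\sigma^2=\frac{b^2}2,\quad\bar c=\frac{Tb^2}{2G^2},\quad N=\Big\lfloor \frac T{\bar c}\Big\rfloor+1,\quad e_0=\frac{b^2}{16}.$$
A set $A$ of cost less than $\bar c$ has $\sum_Ab_i^2<b^2/2$, so (4) holds. Moreover $J=1$, $N\le3G^2/b^2$ and $a\le7/b^2$. The lemma gives $\mathcal E_{\rm det}(T)\ge9b^2/256$, and $b^2=D(T)/4$.

For the second claim, fix $\delta$ and take
$$b_i=G_i,\qquad\sigma=G_l,\qquad\bar c=\sum_ic_i,\qquad N=\lceil T^{1/3}\rceil,\qquad e_0=T^{-1/2}.$$
A set of cost less than $\bar c$ omits a block, so (4) holds. As $T\to\infty$, we have $ae_0\to0$ and $Ja=(1+o(1))T/(\bar cG^2)$. Thus $\liminf T\mathcal E_{\rm det}(T)\ge\bar cG^2$. Let $\delta\to0$. ∎

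### D. Optimal errors and constant factors

**Theorem 1.** For all $l$, $C_i$ and $c_i$, the following hold.

(a) For every $T>0$,
$$\tfrac1{32}R(T)\le\mathcal E_{\rm ran}(T)\le2R(T),\qquad \tfrac1{128}D(T)\le\mathcal E_{\rm det}(T)\le2D(T).$$

(b) The optimal constant factors are
$$\lim_{T\to\infty}T\mathcal E_{\rm ran}(T)=\Big(\sum_iC_i\sqrt{c_i}\Big)^2,\qquad \lim_{T\to\infty}T\mathcal E_{\rm det}(T)=\Big(\sum_ic_i\Big)\Big(\sum_iC_i^2\Big).$$

(c) If all $c_i=1$, then $\mathcal E_{\rm det}(T^2)\le96\,\mathcal E_{\rm ran}(T)$ for every integer $T\ge1$.

*Proof.* The lower bounds are Propositions 2 and 3. The upper bounds follow from Proposition 1. In (a), use a minimizing set for $R(T)$, and the set $\{i:c_iC^2/T\le C_i^2\}$ for $D(T)$. In (b), use $S=[l]$.

For (c), let $S$ attain $R(T)$ and put $s=\sum_SC_i$. Let $S'$ consist of the $\min\{T,|S|\}$ blocks of $S$ with the largest $C_i$. Every $i\in S\setminus S'$ has $C_i\le s/T$, so $\sum_{S\setminus S'}C_i^2\le s^2/T$. Proposition 1 with $S'$ and budget $T^2$ gives
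$$\mathcal E_{\rm det}(T^2)\le\frac{3s^2}T+2\sum_{i\notin S}C_i^2\le3R(T),$$
and (a) completes the proof. ∎

**Remark 1.** Theorem 1 also holds for noisy oracles as in [1], which return an unbiased estimate of $g_i(\beta)$ with second moment at most $C_i^2$. The proof of Proposition 1 is unchanged and uses no function values, and exact oracles are a special case.

**Comparison 1.** With Euclidean prox functions, the constant in [1, Proposition 1(c)] is $(\max_ip_i)(\min_ip_i)^{-2}C^2/\mu^2$. Its smallest value over the sampling probabilities is $lC^2/\mu^2$. By Theorem 1(b), this is exactly the deterministic optimum for unit costs. The randomized optimum is smaller unless all $C_i$ are equal, and the ratio can be arbitrarily close to $l$.

**Comparison 2.** For two smooth blocks, Kovalev, Gasnikov and Malinovsky [15] give a deterministic method in which the number of queries to each block depends on that block's own condition number. No such method exists for nonsmooth problems. Allow $N_i$ queries to block $i$, and set $c_i=1/N_i$ and $T=2$. By Theorem 1(a), a deterministic method has worst-case squared error at least
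$$\frac1{128\mu^2}\min\Big\{C_2^2,\ \frac{C_1^2}{2N_2}\Big\},$$
however large $N_1$ is. Unless block 2 is negligible, its query count is thus dictated by the constant of block 1. In contrast, sampling with $p_i\propto N_i$ in the proof of Proposition 1 gives error at most $(C_1^2/N_1+C_2^2/N_2)/\mu^2$, with $N_i$ expected queries to block $i$.

### E. Blocks of arbitrary dimension

Lemma 2 needs blocks whose dimension exceeds the number of queries. We now fix $n_1,\dots,n_l\ge1$ and take unit costs. For $\epsilon>0$, define the number of non-negligible blocks and the effective dimension by
$$K\triangleq\min\Big\{k\ge0:\sum_{i>k}C_i^2\le\epsilon^2\Big\},\qquad M\triangleq\sum_{i=1}^l\min\Big\{n_i,\frac{C_i^2}{\epsilon^2}\Big\}.$$

Orthogonality will be replaced by volume. Answering exact-value queries by quantiles and sections of convex uncertainty sets is an idea adapted from Kerger [11].

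A *cell* is a polytope $Z\subset[-1,1]^d$ that is the graph of an affine map over a full-dimensional polytope $Z'$ in the cube of some *free* coordinates. Let $r(Z)$ be the number of coordinates that are not free. Let $\exp(-\ell(Z))$ be the fraction of that cube occupied by $Z'$, with $\ell(Z)=0$ if no coordinate is free. Cells carry the uniform distribution. The next lemma is proved in the Appendix.

**Lemma 3.** Let $Z\subset[-1,1]^d$ be a cell.

(a) Let $X$ be affine and nonconstant on $Z$, with $\mathrm{Prob}(X\ge y)=\alpha\in(0,1/2]$. Then $Z\cap\{X=y\}$ is a cell for which $r$ is larger by one and $\ell$ is larger by at most $\log(d/\alpha)$.

(b) If $\zeta$ is uniform on $[-1,1]^d$, then $\mathsf E\operatorname{dist}(\zeta,Z)^2\le2\ell(Z)+4r(Z)$.

**Theorem 2.** Suppose that $K\ge2$.

(a) Let $\mathscr B_i$ be the ball of radius $C_i/(2\mu)$ about the origin. A deterministic method that guarantees $\|\hat\beta-\beta^*\|\le\epsilon/(17\mu)$ needs more than $2^{-21}KM/\log n$ queries.

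(b) For every $\mathscr B$, some deterministic method guarantees $\|\hat\beta-\beta^*\|\le3\epsilon/\mu$ with $O\big(KM\log^2(2C/\epsilon)\big)$ queries. The implied constant is absolute.

*Proof.* Part (b) is proved in the Appendix. For (a), consider a method that makes at most $T\le2^{-21}KM/\log n$ queries. Split the blocks by the parity of their index. One class, the *head*, contributes at least $M/2$ to the sum defining $M$. Call the other class $I$ the *tail*. Put $\tau^2=\epsilon^2/2$ and $k=\lfloor K/2\rfloor\ge K/3$.

*Step 1: the tail.* We claim that $\sum_{i\in I}\min\{C_i^2,\tau^2/k\}\ge\tau^2$. If $C_K^2\ge\tau^2/k$, this holds because $I$ contains $k$ indices not exceeding $K$. Otherwise, map each $i\ge K$ to whichever of $i$ and $i-1$ lies in $I$. No index is hit more than twice, so the sum is at least $\frac12\sum_{i\ge K}C_i^2$. This exceeds $\tau^2$ by the minimality of $K$.

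We can therefore choose $0\le b_i\le\min\{C_i,\tau/\sqrt k\}$ with $\sum_{i\in I}b_i^2=\tau^2$. For $z\in[-1,1]^I$, let $\Lambda z\in\mathbb R^n$ have $b_iz_i$ as the first coordinate of each block $i\in I$, and zeros elsewhere. Then $\|\Lambda z\|\le\tau$ and $\|\Lambda\|^2\le\tau^2/k$.

*Step 2: the head.* If $M<4$, take $m=1$ and $u_1=0$. Otherwise, give each coordinate of a head block $i$ the capacity $\min\{C_i^2/n_i,\epsilon^2\}$. The total capacity is at least $M\epsilon^2/2$. Greedily form disjoint groups of coordinates with total capacity in $[\epsilon^2,2\epsilon^2)$. This yields more than $M/4-1/2\ge M/8$ groups. Keep $m$ of them, where $m$ is a power of two and $M/16\le m\le n$.

On the $p$th group, choose a vector $f_p$ of norm $\tau$ whose squared coordinates respect the capacities. With $H$ a Hadamard matrix of order $m$, put $u_j=\sum_pH_{jp}f_p$. The vectors $u_1,\dots,u_m$ are orthogonal, have norm $\tau\sqrt m$, and satisfy $\|u_j^i\|\le C_i$.

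For $z_1,\dots,z_m\in[-1,1]^I$, define
$$a_j=u_j+\Lambda z_j,\qquad F(\beta)=\tfrac12\max_j\langle a_j,\beta\rangle+\tfrac12\|\beta\|^2 .$$
Gradients of active pieces satisfy Assumption 1. The minimizer is $-\bar a/2\in\mathscr B$, where $\bar a$ is the point of least norm in the convex hull of the $a_j$.

*Step 3: the oracle.* Maintain a cell $Z_j$ of possible values for each $z_j$, starting from the whole cube. At a new query point $\beta$, consider $X_j(z)=\langle u_j+\Lambda z,\beta\rangle$ on $Z_j$. Define $y_j$ by $\mathrm{Prob}(X_j\ge y_j)=1/(2m)$, or as the value of $X_j$ if it is constant. Let $y=\max_jy_j$, and attach a maximizing index $j^*$ to $\beta$.

Intersect $Z_{j^*}$ with $\{X_{j^*}=y\}$ and every other $Z_j$ with $\{X_j\le y\}$. This determines $F(\beta)$ and makes piece $j^*$ active. A repeated point keeps its index. If the requested block $i$ is in the tail, also fix the $i$th coordinate on $Z_{j^*}$ at its median. The requested block of the gradient of piece $j^*$ is now determined, and the oracle returns it.

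Each inequality cut raises $\ell$ by at most $-\log(1-1/(2m))\le1/m$. By Lemma 3(a), one query raises $\sum_jr(Z_j)$ by at most $2$, and $\sum_j\ell(Z_j)$ by at most
$$1+\log(2mn)+\log(2n)\le7\log n .$$
At the end, every choice of $z_j\in Z_j$ is consistent with all the answers.

*Step 4: two consistent instances.* Let $\zeta$ be uniform on $[-1,1]^I$. By Lemma 3(b),
$$\mathsf E\sum_j\big[\operatorname{dist}(\zeta,Z_j)^2+\operatorname{dist}(-\zeta,Z_j)^2\big]\le2T(14\log n+8)\le52\,T\log n .$$
With probability at least $4/5$, this sum is at most $260\,T\log n$. The variable $\|\Lambda\zeta\|^2$ lies in $[0,\tau^2]$ and has mean $\tau^2/3$, so $\|\Lambda\zeta\|\ge\tau/3$ with probability at least $1/4$. Fix $\zeta$ with both properties.

Let $z_j^\pm$ be the point of $Z_j$ nearest to $\pm\zeta$, and put $d_j^\pm=\Lambda(z_j^\pm\mp\zeta)$. Since $KM\le48km$,
$$\sum_j\|d_j^\pm\|^2\le\frac{260\,\tau^2\,T\log n}{k}\le\frac{m\tau^2}{144}. \tag{7}$$

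For either sign, write the point of least norm as $\bar a^\pm=\sum_j\lambda_ja_j^\pm$ with convex weights $\lambda$. We claim that $\sqrt m\|\lambda\|\le\sqrt2$. This is trivial if $m=1$. Otherwise, uniform weights give a point of norm at most $\sqrt2\,\tau$, while the head part of $\bar a^\pm$ alone has norm $\tau\sqrt m\|\lambda\|$.

By (7) and the Cauchy–Schwarz inequality, the tail part of $\bar a^\pm$ is then within $\tau/6$ of $\pm\Lambda\zeta$. Hence $\|\bar a^+-\bar a^-\|\ge\tau/3$, and the two minimizers are at least $\tau/6$ apart. The method has the same output on both instances. On one of them its error is at least $\tau/12>\epsilon/17$. ∎

**Remark 2.** The deterministic lower bounds do not depend on how ties between subgradients are broken. Up to an arbitrarily small change of constants, they hold for infinitely differentiable $F$.

To see this, run either construction with a slightly larger $\mu$ and slightly smaller $C_i$. It yields a maximum of finitely many quadratics $q$, with a piece $q_s$ attached to each distinct query point $\beta_s$. For small $\kappa>0$, take instead the maximum of all the functions $q-\kappa$ and $q_s-\kappa\|\cdot-\beta_s\|^2$. Near $\beta_s$ only the latter function is active, and the value and gradient at $\beta_s$ are unchanged. Convolve with a narrow, smooth, symmetric kernel of compact support, and subtract the constant that this adds to these quadratics. All answers are preserved, and the minimizer moves arbitrarily little.

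## III. Examples

Throughout this section, $\mu=1$ and all costs equal one.

*A quadratic gap.* Let $l\ge2$, $C_1=1$, and $C_i=1/l$ for $i\ge2$. Proposition 1 gives $\mathcal E_{\rm ran}(T)\le4/T$, while Proposition 3 gives $\mathcal E_{\rm det}(l^2)\ge1/(256\,l)$. Reaching mean squared error $1/(512\,l)$ therefore takes $O(l)$ queries with randomization and more than $l^2$ without it. So the exponent in Theorem 1(c) is sharp.

*Ordinary coordinates.* Let all $n_i=1$ and $n=m+m^2$ with $m\ge2$. Take $C_i=1$ for $i\le m$ and $C_i=2/m$ otherwise. Then $\sum_iC_i=3m$, so the randomized scheme reaches any fixed accuracy with $O(n)$ partial derivatives. For $\epsilon=1$ we have $K\ge3m^2/4$ and $M\ge m$. By Theorem 2(a), a deterministic method needs $\Omega(n^{3/2}/\log n)$ partial derivatives to reach error $1/17$.

*Power-law constants.* The separation also appears for smoothly decaying constants. Let $C_i=1/i$ and $l=\lceil\epsilon^{-4}\rceil$. In the relevant ranges, $R(T)\asymp(\log T)^2/T$ and $D(T)\asymp T^{-1/2}$. For scalar blocks, $K\asymp\epsilon^{-2}$ and $M\asymp\epsilon^{-1}$. The table gives the number of queries needed for root mean squared error $\epsilon$. A tilde hides powers of $\log(1/\epsilon)$.

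| Blocks | Randomized | Deterministic |
|---|---|---|
| High-dimensional | $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ | $\Theta(\epsilon^{-4})$ |
| Scalar | $O(\epsilon^{-2}\log^2(1/\epsilon))$ | $\tilde\Theta(\epsilon^{-3})$ |

## IV. Concluding Remarks

For nonsmooth strongly convex problems with high-dimensional blocks, the self-tuned scheme with importance sampling has the smallest constant factor among all block methods. No deterministic method improves on the constant of the full subgradient method.

The reason is that the optimality condition at a nonsmooth minimizer can be an average over many active pieces. A randomized method can estimate a minor block of this average from a few samples, whereas a deterministic method must inspect that block at a constant fraction of the pieces.

We have not determined the randomized complexity for blocks of small dimension, nor treated non-Euclidean block norms.

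## V. Appendix

**Proof of Lemma 1.** Let $U_i$ be the first $m+1$ columns of a Haar orthogonal matrix $O_i$. For every query point and for the output, reveal $O_i^\top\beta^i$ in all blocks. For every answer, also reveal the vector $U_ia_{ij}$ that occurs in it. These data determine all answers, including the function values.

Let $W_i$ be the span of the blocks $\beta^i$ and vectors $U_ia_{ij}$ handled so far. Condition on the revealed data and on the method's random choices. Then $O_i^\top$ is known on $W_i$, and is a uniformly distributed isometry from $W_i^\perp$ onto $(O_i^\top W_i)^\perp$, independently across blocks. This follows by induction, because revealing the image or preimage of one vector under a uniform isometry leaves a uniform isometry between the orthogonal complements.

Whenever a query point or the output has a nonzero component in $W_i^\perp$, record its unit direction $y$. At that moment $\dim W_i\le2t$, and $O_i^\top y$ is uniform on the unit sphere of a subspace of dimension at least $n_i-2t$. Therefore
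$$\mathsf E\|U_i^\top y\|^2\le\frac{m+1}{n_i-2t}.$$
There are at most $t+1$ recorded directions, and they are orthonormal. Let $Y$ be their span. By Markov's inequality, $\|U_i^\top y\|\le\theta\|y\|$ for all $y\in Y$, except with the probability stated in the lemma.

By construction, $\hat\beta^i=U_iz+y$ with $z\in A_i$ and $y\in Y$. Outside the exceptional event,
$$\|y\|\le\|(\mathrm{Id}-U_iU_i^\top)\hat\beta^i\|+\theta\|y\|,$$
so $\|y\|\le2\|\hat\beta^i\|$. Hence $\|U_i^\top\hat\beta^i-z\|=\|U_i^\top y\|\le2\theta\|\hat\beta^i\|$. ∎

**Proof of Lemma 3.** (a) Write $X=\langle w,z\rangle+\text{const}$ in the $d'\le d$ free coordinates. By Brunn's theorem, the density $\varphi$ of $X$ is log-concave, hence unimodal. Its support has length at most $2d\|w\|_\infty$. On one side of $y$ the density is at most $\varphi(y)$, and that side has probability at least $\alpha$. Thus $\varphi(y)\ge\alpha/(2d\|w\|_\infty)$.

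Use the equation $X=y$ to eliminate a free coordinate with the largest $|w_i|$. By a change of variables, the section has volume
$$\|w\|_\infty\,\varphi(y)\operatorname{vol}(Z')\ge\frac\alpha{2d}\operatorname{vol}(Z')$$
in the remaining free coordinates. Dividing by $2^{d'-1}$ proves the claim.

(b) Talagrand's inequality [16] states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for the standard Gaussian measure $\gamma$. Taking $\nu=\gamma(\cdot\mid A)$ gives $\mathsf E_\gamma\operatorname{dist}(\cdot,A)^2\le2\log(1/\gamma(A))$. The uniform measure on a cube $[-1,1]^{d'}$ is the image of $\gamma$ under the coordinatewise map $2\Phi-1$, where $\Phi$ is the normal distribution function. This map is $1$-Lipschitz, so the same bound holds on the cube. The free coordinates therefore contribute at most $2\ell(Z)$. Each remaining coordinate contributes at most $4$. ∎

**Proof of Theorem 2(b).** Since $K\ge2$, we have $C>\epsilon$ and $1\le M\le C^2/\epsilon^2$. Freeze the blocks $i>K$ at any feasible values, and let $\beta^\circ$ minimize $F$ over the others. By (1), $F(\beta^\circ)-F(\beta^*)\le2\epsilon^2$. We now work in the first $K$ blocks, where a full subgradient costs $K$ queries. Call $F(\beta)-F(\beta^\circ)$ the *gap* of $\beta$. Every feasible point has gap at most $C^2$.

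Suppose $\bar\beta$ has gap at most $2\Delta$, where $\Delta\ge\epsilon^2$. Then $\|\bar\beta-\beta^\circ\|^2\le4\Delta$. We find a point with gap at most $\Delta$ by $t$ steps of a center-of-gravity method. Let $\gamma$ be Gaussian with mean $\bar\beta$ and covariance $\sigma^2\mathrm{Id}$, where $\sigma^2=\Delta/(8M\log(2t))$. Let $P_0$ be the whole space.

At step $s$, let $x_s$ be the centroid of $\gamma$ restricted to $P_s$, and query $\beta_s=\Pi(x_s)$. To handle the constraints as in [18], put $h_s^i=g_i(\beta_s)+C_i\nu^i$. Here $\nu^i$ is the unit vector along $x_s^i-\beta_s^i$, or zero if these points coincide. Then $\|h_s^i\|\le2C_i$, and the projection inequality gives
$$\langle h_s,x_s-\beta^\circ\rangle\ge\langle g(\beta_s),\beta_s-\beta^\circ\rangle\ge F(\beta_s)-F(\beta^\circ). \tag{8}$$
Set $P_{s+1}=P_s\cap\{x:\langle h_s,x-x_s\rangle\le0\}$.

Suppose that all $t$ gaps exceed $\Delta$. For a log-concave distribution, any half-space containing the centroid has mass at least $\exp(-1)$ [17]. Hence $\gamma(P_t)\le\exp(-t/3)$.

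Let $\gamma'$ be Gaussian with mean $\beta^\circ$ and independent coordinates, of variance $\sigma^2\min\{1,n_i\epsilon^2/C_i^2\}$ in block $i$. Under $\gamma'$, the variance of $\langle h_s,x\rangle$ is at most
$$4\sigma^2\epsilon^2M\le\frac{\Delta^2}{2\log(2t)}.$$
By (8) and the Gaussian tail bound, each cut removes $\gamma'$-mass at most $1/(2t)$. So $\gamma'(P_t)\ge1/2$. The data-processing inequality and the formula for the divergence of two Gaussians now give
$$\frac t6-\log2\le\mathrm{KL}(\gamma'\|\gamma)\le16M\log(2t)+M\log(C/\epsilon).$$
This is false for $t=\lceil AM\log(2C/\epsilon)\rceil$ with a large absolute constant $A$. Thus the queried point with the smallest value has gap at most $\Delta$.

Apply this procedure with $\Delta=2^j\epsilon^2$ for $j=\lceil\log_2(C^2/\epsilon^2)\rceil,\dots,0$. The total number of queries is $O(KM\log^2(2C/\epsilon))$. The final point satisfies $F(\hat\beta)-F(\beta^*)\le3\epsilon^2$, so $\|\hat\beta-\beta^*\|\le3\epsilon$ by (1). ∎

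## References

[1] N. Majlesinasab, F. Yousefian, and A. Pourhabib, "Self-tuned mirror descent schemes for smooth and nonsmooth high-dimensional stochastic optimization," arXiv:1709.08308, 2017.

[2] Yu. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, 2012.

[3] C. D. Dang and G. Lan, "Stochastic block mirror descent methods for nonsmooth and stochastic optimization," *SIAM J. Optim.*, vol. 25, 2015.

[4] Q. Deng, G. Lan, and A. Rangarajan, "Randomized block subgradient methods for convex nonsmooth and stochastic optimization," arXiv:1509.04609, 2015.

[5] L. Zhao, D. Chen, D. Zhu, and X. Li, "Randomized coordinate subgradient method for nonsmooth composite optimization," arXiv:2206.14981, 2022.

[6] F. Yousefian, A. Nedić, and U. V. Shanbhag, "On stochastic gradient and subgradient methods with adaptive steplength sequences," *Automatica*, vol. 48, 2012.

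[7] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] R. Hannah, F. Feng, and W. Yin, "A2BCD: Asynchronous acceleration with optimal complexity," in *ICLR*, 2019.

[9] J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" in *NeurIPS*, 2021.

[10] A. Basu, P. Kerger, and M. Molinaro, "Tight lower bounds for binary first-order oracles for convex optimization," preprint, 2025.

[11] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," preprint, 2026.

[12] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

[13] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021.

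[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NIPS*, 2016.

[15] D. Kovalev, A. Gasnikov, and G. Malinovsky, "An optimal algorithm for strongly convex min-min optimization," preprint, 2022.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[18] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *COLT*, 2018.
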